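# Krasovskii's Constraint Is Sample-Optimal When the Equilibrium Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Krasovskii-constrained reinforcement learning (KCRL) stabilizes an unknown system by estimating its Jacobian everywhere and imposing a matrix inequality on the closed loop. We determine how much any other method could save. Consider systems with $n$ states, $p$ inputs and $s\ge2$ bounded derivatives, for which some Lipschitz feedback satisfies Krasovskii's inequality with margin $\epsilon$. We prove that stabilization takes $\Theta(\epsilon^{-(n+p)/(s-1)})$ exact samples. A fixed grid and Krasovskii's constraint attain this rate. The lower bound holds for adaptive, randomized learners that need only produce one locally stable equilibrium with some continuous feedback. With noise, our bounds match up to one logarithm. If the operating point is known, global stabilization takes only $\Theta(\epsilon^{-(n+p)/s})$ samples, while satisfying the constraint stays as expensive as before. For infinitely smooth kernels and chosen samples, the cost is $\epsilon^{-o(1)}$, and no single subpolynomial bound covers all such kernels.

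## 1 Introduction

A learned controller is of little use in a physical system unless it keeps that system stable. A common way to ensure this is to learn a model, design a controller with a stability certificate for the model, and collect enough data for the certificate to carry over to the plant.

Lale et al. [1] follow this route with Krasovskii's certificate, an inequality on the closed-loop Jacobian that makes no reference to the location of the equilibrium. For dynamics in a reproducing kernel Hilbert space (RKHS) of smooth functions, and under persistent excitation, they state a sample bound of $\tilde O(\epsilon^{-6})$, where $\epsilon$ is the margin in the inequality. They propose other certificates as a direction for future work.

There is a good reason to expect savings from other certificates. Krasovskii's inequality involves derivatives at every state, and derivatives are harder to learn than values. An ordinary Lyapunov argument needs derivatives only near the equilibrium. A learner could therefore hope to locate an equilibrium roughly and then concentrate its samples there.

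**Contributions.** We show that these savings are real if the operating point is given, and impossible if it is not. With $d=n+p$, the optimal numbers of exact samples have the following orders (Theorems 3 and 4).

| | Global stability | Krasovskii's inequality |
|---|---|---|
| Operating point unknown | $\epsilon^{-d/(s-1)}$ | $\epsilon^{-d/(s-1)}$ |
| Operating point known | $\epsilon^{-d/s}$ | $\epsilon^{-d/(s-1)}$ |

The main result is the lower bound in the upper left entry, which holds even for local stability. We construct a system in which no continuous feedback stabilizes any equilibrium. Yet the system has $\Omega(\epsilon^{-d/(s-1)})$ small repairs with disjoint supports, and after any one of them some feedback makes it a *global* contraction (Theorem 1).

The construction also identifies the uniform model accuracy that stabilization requires, namely $\epsilon^{s/(s-1)}$ (Theorem 2). For $s=3$ this is the accuracy used in [1]. Finally, it determines the best rate that infinite smoothness of a kernel can guarantee (Corollary 1).

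## 2 Related Work

*Hardness of learning to stabilize.* Lower bounds for linear systems appear in [2, 3, 4]. They concern growth with the dimension or the controllability index. For nonlinear systems, Xie and Guo [5] determine how much Lipschitz uncertainty scalar feedback can tolerate, and Ho et al. [6] give mistake bounds through consistent models. We are not aware of earlier minimax rates in the contraction margin for finitely smooth systems with an unknown equilibrium.

*Learning certificates.* Boffi et al. [7] prove generalization bounds for learned Lyapunov functions and contraction metrics. Koochakzadeh and Makin [8] obtain matching bounds for Lyapunov-based control from expert demonstrations. Their equilibrium is the origin, their loss is the probability of violating a decrease condition, and their lower bound concerns a prescribed synthesis rule. Our bounds concern stability itself and allow any synthesis rule.

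*Fixed-point computation.* The fixed point of a Euclidean contraction can be approximated with a number of queries logarithmic in the inverse margin [9]. General Brouwer fixed points are much harder [10]. In our problem a contraction exists, but the feedback that produces it is unknown. One scalar input already forces a search of all $n+1$ dimensions.

*Techniques.* Our upper bounds use standard local polynomial estimates, as in nonparametric regression [11], together with the perturbation argument of [1, Theorem 2]. The obstruction to stability is an elementary form of Brockett's condition [12]. Placing the variation of a smooth function in the gaps of a Cantor-like set goes back to Whitney [13] and Kaufman [14]. Appendix B uses a standard AND–OR search argument; see [15]. The new ingredient is the packing of contracting feedback graphs in Section 4.

## 3 Preliminaries

### 3.1 Control Problem

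Let $n,p\ge1$, $X=[-1,1]^n$, $U=[-1,1]^p$ and $\Omega=X\times U$. Write $\phi=(x,u)$ and $Q(r)=[-r,r]^n$. We study
$$x_{t+1}=F(x_t,u_t),\qquad F:\Omega\to X. \tag{1}$$
A policy $g:X\to U$ gives the closed loop $F_g(x)=F(x,g(x))$. For a fixed $L>0$, let $\mathcal G$ be the set of $C^1$ policies with $\|Dg\|\le L$. Unmarked norms are Euclidean or induced.

### 3.2 Stability

An equilibrium is *asymptotically stable* if it is Lyapunov stable and attracts a neighborhood. Krasovskii's inequality with matrix $M\succ0$ and margin $\epsilon>0$ is
$$DF_g(x)^\top M\,DF_g(x)-M\preceq-\epsilon I\qquad\text{for all }x\in X. \tag{2}$$

**Definition 1 (Goals).** A policy $g$ achieves

- **(Loc)** if it is continuous and $F_g$ has an asymptotically stable equilibrium;
- **(Glob)** if it is continuous and $F_g$ has an asymptotically stable equilibrium that attracts all of $X$;
- **(Kra)** if it is $C^1$ and satisfies (2) with some matrix and some positive margin.

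Inequality (2) makes $F_g$ a contraction in the norm defined by $M$. Hence (Kra) implies (Glob), which implies (Loc). In particular, the equilibrium set considered in [1] is a single point under (2).

Call a vector field $v$ *one-sided* at $\phi$ if some unit vector $e$ satisfies $\langle e,v\rangle\ge0$ throughout a neighborhood of $\phi$.

**Lemma 1 (Obstruction to Stability).** *Let $g$ be continuous and let $x^*$ be interior to $X$. If $x-F(x,u)$ is one-sided at $(x^*,g(x^*))$, then $x^*$ is not an asymptotically stable equilibrium of $F_g$.*

*Proof.* There is a neighborhood of $x^*$ in which $\langle e,x_t\rangle$ cannot increase. If $x^*$ is Lyapunov stable, the trajectory from $x^*-re$ stays in that neighborhood for small $r>0$. It then cannot converge to $x^*$. ∎

### 3.3 Sampling and Approximation Guarantees

A learner chooses points $\phi_1,\dots,\phi_T\in\Omega$, adaptively and possibly at random. It observes each $F(\phi_t)$ with independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma\ge0$, and then returns a policy. For $\sigma=0$ it can simulate any trajectory, so our lower bounds cover learners that interact with (1) online. We count samples and ignore computation.

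Fix an integer $s\ge2$ and a number $B>1$. Positive constants $c,C$ may change from line to line and depend only on $n,p,s,B,L$.

**Lemma 2 (Approximation from a Grid).** *Consider a cube in $\mathbb R^d$ with a uniform grid of spacing $h$ that includes its corners and has at least $s$ points per axis. Suppose the partial derivatives of order $s$ of a $C^s$ map $E$ are bounded by $2B$, and $\|E\|\le\delta$ on the grid. Then $\|E\|+h\|DE\|\le C(\delta+h^s)$ on the cube.*

*Proof.* Every point lies in a subcube of side $(s-1)h$ containing $s^d$ grid points. There, a Taylor polynomial $P$ of degree $s-1$ satisfies $\|E-P\|+h\|DE-DP\|\le Ch^s$. Thus $\|P\|\le\delta+Ch^s$ at those grid points, and they determine $P$. Rescale to $h=1$ and use equivalence of norms on polynomials of degree at most $s-1$. ∎

## 4 Lower Bound Framework

We work in coordinates magnified by a large factor $N$, and at first use a single input. The construction has two parts.

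1. *Policy packing.* We arrange order $N^{n+1}$ noncrossing Lipschitz graphs in a forest of nested tubes. Each graph has a marked state.
2. *Dynamics design.* Along each graph we prescribe a field that contracts toward the marked state but is switched off near it. The tubes leave enough room to join these fields with bounded higher derivatives.

Fix $R\ge3$, depending only on $n$, and smooth functions $\beta,\theta,\eta:\mathbb R^n\to[0,1]$ such that

- $\beta=1$ on $Q(3/2)$ and $\operatorname{supp}\beta\subset Q(2)$;
- $\theta=1$ on $Q(2)$, $\operatorname{supp}\theta\subset Q(R)$ and $\|\nabla\theta\|\le1/(2\sqrt n)$;
- $\eta=1$ on $Q(R)$ and $\operatorname{supp}\eta\subset Q(2R)$.

### 4.1 Policy Packing

Let $k_0\ge5$ be a large constant. Define $K$ by $2^{5K^2}\le N/(4R)<2^{5(K+1)^2}$, and take $N$ large enough that $K>k_0$. For $k_0\le k\le K$, define widths, heights and gaps by
$$\ell_k=2^{5k^2}\ \ (k<K),\qquad \ell_K=\frac N{4R},\qquad H_k=2^{4k^2},\qquad \rho_k=2^{3k^2}.$$
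These scales satisfy $\sqrt{\ell_k}\ll\rho_k\ll H_k\ll\ell_k$. The three inequalities will give, in order, bounded second derivatives, little wasted space and small slopes.

**The forest.** There are $J=\lfloor N/(4H_K)\rfloor$ roots, each with level $K$ and center $0$. A node $\nu$ with level $k>k_0$ and center $a_\nu$ has children of level $k-1$. For each offset
$$\xi\in2\ell_{k-1}\mathbb Z^n\cap Q\big(\ell_k-(2R+1)\ell_{k-1}\big),$$
it has $H_k/H_{k-1}-1$ children with center $a_\nu+\xi$. Let $q_k$ be its total number of children. Every child $\mu$ satisfies
$$a_\mu+Q(2R\ell_{k-1})\subset a_\nu+Q(\ell_k-\ell_{k-1}). \tag{3}$$
Nodes of level $k_0$ are leaves. For a node $\nu$ of level $k$, write $\beta_\nu(x)=\beta((x-a_\nu)/\ell_k)$, and define $\theta_\nu,\eta_\nu$ in the same way.

**The tubes.** For $k>k_0$, choose a smooth $\tau_k:\mathbb R^n\to[0,1]$ that equals $1$ on $Q(\ell_k-\ell_{k-1})$, is supported in the interior of $Q(\ell_k)$, and has $\|\nabla\tau_k\|\le C/\ell_{k-1}$. Define thickness profiles
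$$P_{k_0}=0,\qquad P_k(x)=H_k\tau_k(x)+q_k\rho_k\,\eta(x/\ell_k).$$
Each node $\nu$ of level $k$ has a floor $f_\nu^-:\mathbb R^n\to\mathbb R$ and a ceiling $f_\nu^+=f_\nu^-+P_k(\cdot-a_\nu)$. The roots have the constant floors $4jH_K$, $0\le j<J$. The children $\mu_1,\dots,\mu_{q_k}$ of $\nu$, in any order, are stacked by
$$f^-_{\mu_1}=f^-_\nu+\rho_k\eta_\nu,\qquad f^-_{\mu_{i+1}}=f^+_{\mu_i}+\rho_k\eta_\nu. \tag{4}$$
Put
$$\mathcal T_\nu[r]=\{(x,u):f_\nu^-(x)-r\le u\le f_\nu^+(x)+r\}.$$
For a leaf $z$, the tube $\mathcal T_z[0]$ is the graph of $f_z:=f_z^-=f_z^+$.

**Proposition 1 (Packing).** *If $k_0$ is large enough in terms of $n$ and $L$, then:*

1. *There are at least $cN^{n+1}$ leaves, and their centers lie in $\mathbb Z^n\cap Q(N)$.*
2. *$\mathcal T_\mu[0]\subset\mathcal T_\nu[0]$ whenever $\mu$ is a child of $\nu$.*
3. *All floors and ceilings are smooth, take values in $[0,N]$, and have gradient norm at most $\min(1,L)$.*

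The proof is in Appendix A.1.

### 4.2 Dynamics Design

Set $w_\nu(x)=x$ at every root. For a child $\mu$ of $\nu$, set
$$w_\mu=w_\nu-(a_\mu-a_\nu)\theta_\nu.$$
This moves the zero of the field from $a_\nu$ to $a_\mu$. Let $\bar w_\nu=(1-\beta_\nu)w_\nu$ be the field switched off near its zero. All roots share the same switched-off field $\bar w_{\rm root}$.

For a child $\mu$ of a node of level $k$, let $\chi_\mu$ be the indicator of $\mathcal T_\mu[\rho_k/4]$ convolved with a standard mollifier of radius $\rho_k/16$. Floors and ceilings are $1$-Lipschitz, so
$$\chi_\mu=1\text{ on }\mathcal T_\mu[\rho_k/8],\qquad \operatorname{supp}\chi_\mu\subset\mathcal T_\mu[3\rho_k/8],\qquad\|D^j\chi_\mu\|\le C_j\rho_k^{-j}. \tag{5}$$
Define
$$v(x,u)=\bar w_{\rm root}(x)+\sum_{\mu\text{ not a root}}\chi_\mu(x,u)\big(\bar w_\mu(x)-\bar w_{\operatorname{parent}(\mu)}(x)\big). \tag{6}$$

**The repairs.** For general $p$, write $u=(u_1,u')$ and let $v$ depend only on $(x,u_1)$. Fix a smooth $\psi:\mathbb R^{p-1}\to[0,1]$ with $\psi(0)=1$ and support in $[-1/3,1/3]^{p-1}$. Let $\mathcal A$ consist of the pairs $\alpha=(z,y)$, where $z$ is a leaf and $y\in\mathbb Z^{p-1}\cap[-N,N]^{p-1}$. Set
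$$\Delta_\alpha(x,u)=\chi_z(x,u_1)\,\psi(u'-y)\,\beta_z(x)\,(x-a_z).$$
When $p=1$, omit $y$ and $\psi$.

**Proposition 2 (Properties of the Fields).**

1. *The supports of the $\Delta_\alpha$ are pairwise disjoint. For $x\notin Q(N/4)$, we have $v=x$ and $\Delta_\alpha=0$.*
2. *For $\alpha=(z,y)$ and every $x$, we have $(v+\Delta_\alpha)(x,f_z(x),y)=w_z(x)$ and $\|Dw_z(x)-I\|\le1/2$.*
3. *The field $v$ is one-sided everywhere. The field $v+\Delta_\alpha$ is one-sided except possibly at points of $\operatorname{supp}\Delta_\alpha$ with $x=a_z$.*
4. *We have $\|v-x\|+\|Dv\|\le CN$, $\|D^jv\|\le C_j$ for $j\ge2$, and $\|D^j\Delta_\alpha\|\le C_j$ for $j\ge0$. These constants do not depend on $N$.*

The proof is in Appendix A.2.

## 5 Main Result: Sample Complexity of Stabilization

We use the following conditions on the unknown system. Throughout, $\epsilon$ is smaller than a suitable constant.

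**Assumption 1 (Regularity).** The map $F:\Omega\to X$ is $C^s$, and all partial derivatives of order at most $s$ of its components are bounded by $B$.

**Assumption 2 (Krasovskii Margin).** Inequality (2) holds with margin $\epsilon$ for some $g\in\mathcal G$ and some $0\prec M\preceq I$.

**Assumption 3 (Known Operating Point).** We have $F(0,0)=0$, and the policy in Assumption 2 can be chosen with $g(0)=0$.

Assumption 1 with $s=2$ corresponds to the regularity conditions in [1, Assumption 3]. Assumption 2 is [1, Assumption 2] with the scale of $M$ fixed. The RKHS hypothesis of [1] is treated in Corollary 1. Assumption 3 is used only in Theorem 4.

Let $T_{\rm loc}\le T_{\rm glob}\le T_{\rm kra}$ be the least numbers of samples with which a learner achieves the respective goal, with probability at least $2/3$, on every system satisfying Assumptions 1 and 2. A superscript $0$ indicates that Assumption 3 is also imposed.

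We begin by turning the fields of Section 4 into systems.

**Theorem 1 (A System with Many Disjoint Repairs).** *For all $N\ge N_0$ and $\epsilon\le\epsilon_0$, there are smooth maps $F_0$ and $(F_\alpha)_{\alpha\in\mathcal A}$ on $\mathbb R^d$, sending $\Omega$ into $X$, such that $|\mathcal A|\ge cN^d$ and:*

1. *Each $F_\alpha$ satisfies Assumption 2 with $M=I$.*
2. *The differences $F_\alpha-F_0$ have disjoint supports and are bounded by $C\epsilon/N$.*
3. *No policy achieves (Loc) for $F_0$. Any one policy achieves (Loc) for at most $CN^n$ of the $F_\alpha$.*
4. *On $2\Omega$, each of these maps satisfies $\|F-x\|\le C\epsilon$, $\|D(F-x)\|\le C\epsilon N$, and $\|D^jF\|\le C_j\epsilon N^{j-1}$ for $j\ge2$.*

*The constants depend only on $n,p,L$ and, where indicated, $j$.*

*Proof.* Define
$$F_0(\phi)=x-\frac{2\epsilon}N\,v(N\phi),\qquad F_\alpha(\phi)=F_0(\phi)-\frac{2\epsilon}N\,\Delta_\alpha(N\phi).$$
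Proposition 1 gives the size of $\mathcal A$, and Proposition 2 gives claims 2 and 4. For $x\notin Q(1/4)$, all the maps equal $(1-2\epsilon)x$. For $x\in Q(1/4)$, they move $x$ by at most $C\epsilon$. So they send $\Omega$ into $X$, and all closed-loop equilibria are interior.

For $\alpha=(z,y)$, the policy $g(x)=N^{-1}(f_z(Nx),y)$ belongs to $\mathcal G$. Its closed-loop Jacobian is
$$(1-2\epsilon)I-2\epsilon\big(Dw_z(Nx)-I\big),$$
which has norm at most $1-\epsilon$. This proves claim 1.

Lemma 1 and Proposition 2 rule out (Loc) for $F_0$. Suppose a continuous $g$ gives $F_\alpha$ an asymptotically stable equilibrium $x^*$. The same results force
$$Nx^*=a_z,\qquad \big(a_z,Ng(a_z/N)\big)\in\operatorname{supp}\Delta_\alpha.$$
There are at most $(2N+1)^n$ points $(a,Ng(a/N))$ with $a\in\mathbb Z^n\cap Q(N)$, and each lies in at most one support. This proves claim 3. ∎

By claim 4, the family satisfies Assumption 1 when
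$$N=(c_0/\epsilon)^{1/(s-1)} \tag{7}$$
for a small constant $c_0$. The first consequence concerns the accuracy required of a model.

**Theorem 2 (Tolerable Modeling Error).** *Under Assumptions 1 and 2:*

1. *There are a grid of $O(\epsilon^{-d/(s-1)})$ points and a design rule with the following property. Given values within $c\epsilon^{s/(s-1)}$ of $F$ on the grid, the rule returns $g\in\mathcal G$ satisfying (2) with margin $\epsilon/2$.*
2. *No design rule achieves (Loc) from every model whose uniform error is at most $C\epsilon^{s/(s-1)}$.*

*Proof.* For a small constant $\kappa$, take a grid with spacing $h$ between $\frac12(\kappa\epsilon)^{1/(s-1)}$ and $(\kappa\epsilon)^{1/(s-1)}$. Choose $c$ so that the given values have error at most $h^s$. Select any $\hat F$ that satisfies Assumptions 1 and 2 and fits them within $h^s$. The true system is one such choice. Return the policy $g$ that Assumption 2 provides for $\hat F$.

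Lemma 2 gives $\|DF-D\hat F\|\le C\kappa\epsilon$. The two closed-loop Jacobians are bounded by a constant and differ by at most $C(1+L)\kappa\epsilon$. Since $M\preceq I$, the left side of (2) changes by at most $\epsilon/2$ in norm when $\kappa$ is small.

For the second claim, use Theorem 1 with (7). The single model $F_0$ is within $C\epsilon^{s/(s-1)}$ of every $F_\alpha$. Any policy succeeds on at most a fraction $CN^{-p}$ of these systems. ∎

**Remark 1.** The analysis in [1] obtains a uniform model error $\tilde O(\tau^{-1/4})$ from $\tau$ samples and then uses a third-order Taylor remainder. Its exponent $6$ comes from solving $\tau^{-1/4}=\epsilon^{3/2}$. By Theorem 2, no design step that relies only on the uniform error and on bounds for three derivatives can lower that exponent.

Next we show that adaptive sampling cannot find the repair quickly.

**Proposition 3 (Cost of Finding the Repair).** *For $N_0$ large enough, a learner that achieves (Loc) with probability at least $2/3$ on every $F_\alpha$ of Theorem 1 needs*
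$$T\ge cN^d\big(1+\sigma^2N^2/\epsilon^2\big).$$

*Proof.* Let $\mathbb P_0$ and $\mathbb P_\alpha$ be the laws of the learner's transcript and output under $F_0$ and $F_\alpha$. Let $\mathcal E_\alpha$ be the event that the output achieves (Loc) for $F_\alpha$. By Theorem 1, the average of $\mathbb P_0(\mathcal E_\alpha)$ over $\alpha$ is at most $CN^{-p}\le1/6$. Hence the average total variation distance $\mathrm{TV}(\mathbb P_0,\mathbb P_\alpha)$ is at least $1/2$.

Let $t_\alpha$ be the expected number of samples in $\operatorname{supp}(F_\alpha-F_0)$ under $\mathbb P_0$. Disjointness gives $\sum_\alpha t_\alpha\le T$. Two runs with the same randomness agree until that support is sampled, so $\mathrm{TV}(\mathbb P_0,\mathbb P_\alpha)\le t_\alpha$. Therefore $T\ge|\mathcal A|/2$.

If $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality also give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\alpha)\le \frac{C\epsilon}{N\sigma}\sqrt{t_\alpha}.$$
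Averaging and applying Jensen's inequality yields $T\ge c|\mathcal A|\sigma^2N^2/\epsilon^2$. The two bounds together prove the claim. ∎

We can now state the sample complexity.

**Theorem 3 (Unknown Operating Point).** *For every $\sigma\ge0$,*
$$c\,\epsilon^{-\frac d{s-1}}\Big(1+\sigma^2\epsilon^{-\frac{2s}{s-1}}\Big)\le T_{\rm loc}\le T_{\rm glob}\le T_{\rm kra}\le C\,\epsilon^{-\frac d{s-1}}\Big(1+\sigma^2\epsilon^{-\frac{2s}{s-1}}\log\tfrac1\epsilon\Big).$$
*In particular, all three are $\Theta(\epsilon^{-(n+p)/(s-1)})$ when $\sigma=0$.*

*Proof.* The lower bound is Proposition 3 with (7). For the upper bound, average $1+\lceil C\sigma^2\epsilon^{-2s/(s-1)}\log(1/\epsilon)\rceil$ samples at each point of the grid in Theorem 2. A Gaussian tail bound and a union bound show that, with probability at least $2/3$, all averages have the accuracy required there. ∎

Thus no other certificate, including a contraction metric that varies with the state, can improve the noiseless order. The next result shows that this depends on the operating point being unknown.

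**Theorem 4 (Known Operating Point).** *For $\sigma=0$,*
$$T^0_{\rm glob}=\Theta\big(\epsilon^{-d/s}\big),\qquad T^0_{\rm kra}=\Theta\big(\epsilon^{-d/(s-1)}\big).$$

The proof is in Appendix B. For $s=2$, insisting on Krasovskii's inequality at a known operating point squares the sample complexity.

We close with the kernel classes considered in [1]. Let $\mathcal H$ be an RKHS of infinitely differentiable functions on $\mathbb R^d$. Replace the derivative bounds in Assumption 1 by the requirement that each component of $F$ extends to an element of the unit ball of $\mathcal H$.

**Corollary 1 (Infinitely Smooth Kernels).** *Let $\sigma=0$. For every such $\mathcal H$, we have $T_{\rm kra}\le\epsilon^{-o(1)}$. Conversely, for every function $A(\epsilon)=\epsilon^{-o(1)}$, there is such an $\mathcal H$, with a shift-invariant kernel, for which $T_{\rm loc}\ge A(\epsilon)$ for all small $\epsilon$.*

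*Proof.* By the closed graph theorem, the unit ball of $\mathcal H$ is bounded in $C^s(\Omega)$ for every $s$. Theorem 3 then gives the first claim.

For the second, apply Theorem 1 with $N=\max\{N_0,(A(\epsilon)/c)^{1/d}\}$, where $c$ comes from Proposition 3. Restrict $\epsilon$ to an interval $(0,\epsilon_1]$ on which $A(\epsilon)\le1/\epsilon$. On this interval $\epsilon N^j$ is bounded for each $j$.

Multiply all the systems by a fixed smooth cutoff that equals $1$ on $\Omega$ and is supported in $2\Omega$. Their components then have Sobolev $H^j$ norms at most some $B_j\ge j!$, uniformly in $\epsilon$ and $\alpha$. The weight
$$W(\omega)=\sum_{j\ge0}2^{-j-1}B_j^{-2}(1+\|\omega\|^2)^j$$
is finite and grows faster than every polynomial. With $\hat f$ the unitary Fourier transform, $\|f\|^2_{\mathcal H}=\int W|\hat f|^2$ defines an RKHS of smooth functions. Its kernel has spectral density proportional to $1/W$. All the components lie in its unit ball, so Proposition 3 applies. ∎

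## 6 Conclusions and Future Work

When the equilibrium is unknown, finding one locally stabilizing feedback takes as many samples as estimating the whole Jacobian to within the margin. Krasovskii's constraint then adds nothing to the order of the noiseless sample complexity. When the operating point is known, the constraint costs exactly one derivative relative to global stabilization.

Our rates are for fixed dimension, and the constants in the packing deteriorate quickly with $n$. The upper bounds use chosen samples and make no claim about running time. The hard systems are nonlinear in the input, so the rate for control-affine systems remains open. We also do not know whether the logarithm in the noisy upper bound is needed.

## Appendix A: Proofs for the Construction

### A.1 Proof of Proposition 1

Put $b_k=\ell_k/\ell_{k-1}$ and $m_k=H_k/H_{k-1}$. Both lie in $[2^k,2^{20k}]$, including when $k=K$. For large $k_0$, counting offsets gives
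$$(b_k-2R-2)^n(m_k-1)\le q_k\le b_k^nm_k\le2^{20(n+1)k}.$$
Set $q_{k_0}=0$. Since $H_k/\rho_k=2^{k^2}$, we can choose $k_0$, independently of $N$, so that for all $k>k_0$,
$$q_k\rho_k\le H_k,\qquad q_kq_{k-1}\rho_{k-1}\le H_{k-1}. \tag{8}$$

*Counting.* We have $q_k\ge(1-C2^{-k})b_k^nm_k$. For large $k_0$, the product of the factors $1-C2^{-k}$ is at least $1/2$. The number of leaves is therefore at least
$$\frac J2\Big(\frac{\ell_K}{\ell_{k_0}}\Big)^n\frac{H_K}{H_{k_0}}\ge cN^{n+1}.$$
All offsets are integer vectors, and (3) keeps all centers in $Q(\ell_K)$.

*Nesting.* By (4), it suffices to prove
$$\sum_{i=1}^{q_k}P_{k-1}(x-a_{\mu_i})\le H_k\tau_k(x-a_\nu).$$
This is immediate for $k=k_0+1$. For larger $k$, (3) shows that the left side is supported where $\tau_k(x-a_\nu)=1$. Translates of $\tau_{k-1}$ by distinct offsets have disjoint supports, and each offset occurs $m_k-1$ times. By (8), the left side is at most
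$$(m_k-1)H_{k-1}+q_kq_{k-1}\rho_{k-1}\le H_k.$$

*Range and slopes.* By (8), $P_K\le2H_K$. Nesting then places all floors and ceilings in $[0,N]$. Next,
$$\|\nabla P_k\|_\infty\le C\Big(\frac{H_k}{\ell_{k-1}}+\frac{q_k\rho_k}{\ell_k}\Big)\le2^{-k^2+Ck}.$$
For a child $\mu$ of a node $\nu$ of level $k$, (4) gives
$$\|\nabla(f_\mu^\pm-f_\nu^-)\|_\infty\le q_k\Big(\frac{C\rho_k}{\ell_k}+\|\nabla P_{k-1}\|_\infty\Big)\le2^{-k^2+Ck}.$$
In these two bounds $C$ depends only on $n$. Root floors are constant, so every slope is at most $\sum_{k>k_0}2^{-k^2+Ck}$. This is at most $\min(1,L)$ for large $k_0$. ∎

### A.2 Proof of Proposition 2

Throughout, $\mu$ denotes a child of a node $\nu$ of level $k$.

*The fields $w_\nu$.* We claim that every node satisfies, with $k$ its own level,
$$w_\nu=x-a_\nu\ \text{ on }a_\nu+Q(2R\ell_k),\qquad \|Dw_\nu-I\|\le\tfrac12\ \text{ on }\mathbb R^n. \tag{9}$$
This holds at the roots. If it holds at $\nu$, then
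$$w_\mu=x-a_\mu\quad\text{on }a_\nu+Q(2\ell_k), \tag{10}$$
which gives the first part for $\mu$ by (3). On $a_\nu+Q(R\ell_k)$ we have $Dw_\nu=I$, so
$$\|Dw_\mu-I\|\le\frac{\|a_\mu-a_\nu\|}{2\sqrt n\,\ell_k}\le\frac12.$$
Elsewhere $Dw_\mu=Dw_\nu$. This proves (9) by induction. It follows that
$$\bar w_\mu-\bar w_\nu=-(a_\mu-a_\nu)\theta_\nu-(x-a_\mu)\beta_\mu+(x-a_\nu)\beta_\nu. \tag{11}$$

*Supports.* By (3), (5) and (11), the term indexed by $\mu$ in (6) is supported in the compact set
$$S_\mu=\mathcal T_\mu[3\rho_k/8]\cap\{x\in a_\nu+Q(R\ell_k)\}.$$
These sets have two properties.

- **(S1)** If $\mu'$ is a child of $\mu$, then $S_{\mu'}\subset S_\mu$, and $\chi_\mu=1$ on a neighborhood of $S_{\mu'}$. This follows from nesting, (3), (5) and $3\rho_{k-1}<\rho_k$.
- **(S2)** If $\mu$ and $\mu'$ are distinct siblings, or children of different roots, then $S_{\mu'}$ is disjoint from $\mathcal T_\mu[3\rho_k/8]$. Indeed, (4) separates sibling tubes vertically by at least $\rho_k$ over $a_\nu+Q(R\ell_k)$. Different root tubes are separated by at least $2H_K\ge\rho_K$.

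Fix a point $\phi$. If it lies in no $S_\mu$, then $v=\bar w_{\rm root}$ near $\phi$. Otherwise, (S1) and (S2) show that the nodes with $\phi\in S_\mu$ form a single descending path that starts at a child of a root. Let $\mu$ be its last node. The sum (6) telescopes, and near $\phi$,
$$v=(1-\chi_\mu)\bar w_\nu+\chi_\mu\bar w_\mu. \tag{12}$$

*Claim 1.* The path property makes the sets $S_z$ of distinct leaves disjoint. The support of $\Delta_{(z,y)}$ lies in $S_z\times(y+[-1/3,1/3]^{p-1})$, so these supports are disjoint too. Every $S_\mu$ lies over $Q(R\ell_K)=Q(N/4)$, and $\bar w_{\rm root}=x$ outside this cube.

*Claim 2.* The graph of $f_z$ lies in the tube of every node on the path from its root to $z$. So $\chi_\mu=1$ on the graph for each non-root node on that path. By (S1) and (S2), the graph misses every other $S_\mu$. Hence (6) gives $v(x,f_z(x))=(1-\beta_z)w_z$. By (9), $\Delta_\alpha(x,f_z(x),y)=\beta_zw_z$. Their sum is $w_z$, and the derivative bound is in (9).

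*Claim 3.* Suppose a field is, near some point, a nonnegative scalar function times $x-a$. Then it is one-sided at that point if $x\ne a$ there, or if it vanishes nearby. This covers $\bar w_{\rm root}$. At a point where (12) applies we have $x\in a_\nu+Q(R\ell_k)$, and there are two cases.

If $\|x-a_\nu\|_\infty\le\ell_k$, then $\bar w_\nu=0$ nearby. By (10),
$$v=\chi_\mu(1-\beta_\mu)(x-a_\mu) \tag{13}$$
near the point. This field is one-sided, because $\beta_\mu=1$ near $a_\mu$.

Otherwise some signed coordinate vector $e$ has $\langle e,x-a_\nu\rangle>\ell_k$. By (9) and $\|a_\mu-a_\nu\|_\infty\le\ell_k$, both $\langle e,w_\nu\rangle$ and $\langle e,w_\mu\rangle$ are positive nearby. The field (12) is a nonnegative combination of $w_\nu$ and $w_\mu$, so it is one-sided.

Outside $\operatorname{supp}\Delta_\alpha$, the field $v+\Delta_\alpha$ agrees locally with $v$. At a point of that support, (13) holds with $\mu=z$, by (3). There $v+\Delta_\alpha$ is locally a nonnegative function times $x-a_z$, and is one-sided unless $x=a_z$.

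*Claim 4.* Since $k\ge5$, we have $\rho_k\le\ell_{k-1}$. Equations (5) and (11) and the product rule bound the $j$th derivative of the term indexed by $\mu$ in (6) by $C_j\ell_k\rho_k^{-j}$. At most one term of each level contributes at any point. For $j\le1$, the sum is at most $C\sum_k\ell_k\le CN$. For $j\ge2$, it is at most
$$C_j\sum_{k\ge1}2^{5(k+1)^2-6k^2}<\infty.$$
The root term satisfies the same bounds. Finally, $\Delta_\alpha$ involves only the fixed scales $\ell_{k_0}$ and $\rho_{k_0+1}$, so its derivatives are bounded independently of $N$. ∎

## Appendix B: Proofs for a Known Operating Point

### B.1 Upper Bounds in Theorem 4

The bound for (Kra) follows from Theorem 3. For (Glob), fix a small constant $\kappa$ and put $r_j=2^{-j}$ and $h_j=(\kappa\epsilon r_j)^{1/s}$. Let $j_*$ be the first index with $r_j^{s-1}\le\kappa\epsilon$. For $0\le j\le j_*$, sample a uniform grid on $r_j\Omega$ with $s\lceil2r_j/h_j\rceil$ intervals per axis. The ratios $r_j/h_j$ decrease geometrically and are at least $1/2$. The total number of samples is therefore $O(\epsilon^{-d/s})$.

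Choose any $\hat F$ that satisfies Assumptions 1–3 and fits the data. Let $g$ and $M$ be its policy and matrix, and return $g$.

Put $E=F-\hat F$. Lemma 2 gives $\|E\|\le C\kappa\epsilon r_j$ on each $r_j\Omega$. The last grid has spacing at most $r_{j_*}$, so it also gives $\|DE\|\le C\kappa\epsilon$ on $r_{j_*}\Omega$. Since $E(0)=0$,
$$\|E(\phi)\|\le C\kappa\epsilon\|\phi\|\qquad\text{on }\Omega.$$
Let $V(x)=x^\top Mx$. From $\hat F_g(x)=\int_0^1D\hat F_g(tx)\,x\,dt$, inequality (2) and Jensen's inequality give $V(\hat F_g(x))\le V(x)-\epsilon\|x\|^2$. Using $M\preceq I$ and $\|g(x)\|\le L\|x\|$, we obtain
$$V(F_g(x))\le V(x)-(1-C\kappa)\epsilon\|x\|^2\le(1-\epsilon/2)V(x)$$
for small $\kappa$. Thus the origin is globally asymptotically stable. ∎

### B.2 Lower Bounds in Theorem 4

Both bounds reduce to finding the one unobstructed lane among many.

*Lanes and obstacles.* Let $N$ be large, $Y=[1/2,3/4]^n$ and $m=|\mathbb Z^n\cap NY|\ge cN^n$. Let $\lambda:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. In either $\mathbb R^n$ or $\mathbb R^p$, let $\zeta$ be a smooth function with values in $[0,1]$, with $\zeta(0)=1$, and with support in the centered cube of half-side $1/3$.

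Draw $j^*$ uniformly from $\mathcal J=\{j\in\mathbb Z^p:\|j\|\le c_1N\}$. Independently, draw each $y_j$, $j\in\mathbb Z^p$, uniformly from $\mathbb Z^n\cap NY$. Define
$$\Theta(x,u)=\lambda(x_1)\Big[1-\sum_j\zeta(Nu-j)+\sum_{j\ne j^*}\zeta(Nu-j)\,\zeta(Nx-y_j)\Big].$$
Then $0\le\Theta\le1$ and $\|D^i\Theta\|\le CN^i$ for $i\le s$. For small $c_1$, the policy $g^*(x)=\lambda(2x_1)j^*/N$ lies in $\mathcal G$. It vanishes at the origin, and $\Theta=0$ on its graph.

Call a continuous policy *clear* if $\Theta(x,g(x))<1$ throughout $Y$. For a clear policy, the connected set $Ng(Y)$ lies in one of the disjoint cubes $j+[-1/3,1/3]^p$. If $j\ne j^*$, then $\Theta=1$ at $x=y_j/N$, a contradiction. So a clear policy identifies $j^*$.

*Identifying $j^*$ takes $cN^d$ evaluations of $\Theta$.* An evaluation is determined by the answer to at most one question of the form "is $j\ne j^*$ and $y_j=y$?" Consider a reference run in which the question is answered by whether $y_j=y$ alone. This run is independent of $j^*$. It agrees with the real run unless it receives a positive answer in lane $j^*$.

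In the reference run, at most $4T/m$ lanes receive more than $m/4$ questions. For a fixed lane, the probability of a positive answer among its first $m/4$ questions is at most $1/4$. To see this, condition on the other obstacles and on the learner's randomness, which fixes the questions asked until the first positive answer in that lane. The probability of identifying $j^*$ is therefore at most
$$\frac1{|\mathcal J|}+\frac14+\frac{4T}{m|\mathcal J|}.$$
For this to reach $2/3$, we need $T\ge cm|\mathcal J|\ge cN^d$.

It remains to give systems whose values are determined by those of $\Theta$, and for which every successful policy is clear.

*Goal (Glob).* Take $N=(c_0/\epsilon)^{1/s}$ and
$$F(x,u)=x-\epsilon\big(1-\Theta(x,u)\big)x.$$
Assumption 1 holds for small $c_0$. Assumptions 2 and 3 hold because $F_{g^*}(x)=(1-\epsilon)x$. The origin is an equilibrium under every policy. A continuous policy that is not clear has a second equilibrium in $Y$, and so fails (Glob). Hence $T^0_{\rm glob}\ge c\epsilon^{-d/s}$.

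*Goal (Kra).* Take $N=(c_0/\epsilon)^{1/(s-1)}$. Put $\Psi(r)=r+\sin2\pi r$, let $e_1$ be the first coordinate vector, and define
$$F(x,u)=(1-\epsilon)x-\frac\epsilon N\,\lambda(\Theta)\big[\Psi(Nx_1+2-2\Theta)-Nx_1\big]e_1.$$
The bracket has absolute value at most $3$, and its derivatives of order $i\le s$ are $O(N^i)$. So $F$ maps into $X$ for $N\ge3$, and Assumption 1 holds for small $c_0$. Again $F_{g^*}(x)=(1-\epsilon)x$, which gives Assumptions 2 and 3.

Suppose a $C^1$ policy has $\Theta(x^0,g(x^0))=1$ for some $x^0\in Y$. Follow the segment $x^0+te_1/N$ until $t=1$ or until $\Theta(x,g(x))$ first falls to $1/2$, whichever comes first. Along this segment,
$$(F_g)_1(x)=x_1-\frac\epsilon N\Psi(r(x)),\qquad r(x)=Nx_1+2-2\Theta(x,g(x)).$$
In either case the final value of $r$ exceeds its initial value by at least $1$. Thus $r$ passes through a zero of $\Psi'$. At that state $DF_g\,e_1=e_1$, which contradicts (2) for every $M$ and every positive margin.

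Every policy achieving (Kra) is therefore clear, and $T^0_{\rm kra}\ge c\epsilon^{-d/(s-1)}$. ∎
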